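\documentclass[draftcls,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\df}{\operatorname{def}}

\begin{document}
\title{Guesswork Subject to a Total Entropy Budget and Leakage: Near-Optimality of Hamming Balls under Binary Symmetric Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A user spends a total entropy budget of $nh$ nats on a secret string of length $n$, whose distribution is otherwise arbitrary. An adversary sees the string through a memoryless channel and then makes $e^{ng}$ guesses. We ask which secret makes his success least likely, for fixed $h,g>0$ and large $n$. For every channel with finite alphabets, we find the optimal exponent. Our main result concerns the binary symmetric channel with crossover probability $0<\delta<1/2$, with $h<\log 2$ and with $g$ below the threshold at which success ceases to be exponentially unlikely. There we determine the least probability of success over all distributions up to a constant factor. It has order $n^{\gamma}e^{-n\Lambda^*}$ for explicit $\gamma$ and $\Lambda^*$, and this order is attained by the uniform distribution on a Hamming ball, which depends on neither $\delta$ nor $g$. A short string of fair bits has the optimal exponent when nothing leaks and when the leak is an erasure channel. In the setting of our main result it is worse than the ball by an exponential factor, and so is every fixed i.i.d.\ source.
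\end{abstract}

\section{Introduction}
A brute-force adversary tests candidates for a secret string one at a time, and the number of tests he needs is the guesswork of the string. Massey~\cite{massey} bounded its mean from below in terms of the Shannon entropy. Ar{\i}kan~\cite{arikan} expressed the growth of its moments through R\'enyi entropies. Christiansen and Duffy~\cite{cd} proved a large deviations principle, and Beirami \textit{et al.}~\cite{tilt} described the rate function by tilting the source.

Rezaee \textit{et al.}~\cite{budget} turned this analysis into a design question: how should a user spend a given total amount of entropy? They compared i.i.d.\ strings of different lengths and equal total entropy, and found that a short uniform string gives the best protection against an adversary with a limited number of guesses. Their adversary observes nothing about the secret. Often he does have a noisy view of each character, as in the wireless setting of~\cite{wireless}. Conditional guesswork has been analyzed for a \emph{given} source~\cite{arikan,li,gmt}. Here we optimize over \emph{all} sources, with arbitrary dependence between the characters.

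For binary symmetric leakage this is an isoperimetric problem. If the secret is uniform on a set and only one guess is allowed, Harper's theorem~\cite{harper} shows that a Hamming ball is best. Mrs.\ Gerber's lemma~\cite{wz,ww} gives the largest possible conditional entropy rate. For the related problem of noise stability, Kirshner and Samorodnitsky~\cite{ks} proved that balls are extremal up to polynomial factors, and Yu~\cite{yubl,yuconv} obtained the sharp exponents in forward and reverse inequalities. Methods based on types and tensorization lose powers of $n$. We know of no earlier bound for exponentially many guesses that holds for all secrets and is tight up to a constant.

In this paper, we first find the optimal exponent for every finite channel (Theorem~\ref{thm:exp}), and show that the uniform string keeps the optimal exponent under binary erasures (Theorem~\ref{thm:bec}). Our main result, Theorem~\ref{thm:main}, treats binary symmetric leakage at fixed budgets in the regime of exponentially small success. It shows that no secret improves on a Hamming ball by more than a constant factor, and it identifies the power of $n$ in front of the exponential. In this regime the conclusion of~\cite{budget} is reversed: the entropy should be spread over all available positions, and concentrating it in fair bits costs an exponential factor.

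\section{Problem Setup}
Logarithms are natural. The secret $X^n$ has distribution $P$ on $\mc X^n$, and $\imath(x):=-\log P(x)$. The adversary knows $P$ and observes the output $Y^n$ of a memoryless channel $W$ with finite alphabets $\mc X$ and $\mc Y$. He guesses in order of decreasing posterior probability, and $G(X^n|Y^n)$ is the number of guesses he needs. A shorter secret is represented by padding it with fixed characters.

\begin{definition}[optimal probability of success]
For an entropy budget $h\in(0,\log|\mc X|]$ and a guesswork budget $g>0$ per character, let $k:=\lceil e^{ng}\rceil$ and
\[
S(P):=\PP[G(X^n|Y^n)\le k],\qquad S_n^*:=\min_{P:\,H(P)\le nh}S(P).
\]
We write $S(A)$ when $P$ is uniform on a set $A$.
\end{definition}

For a distribution $p$ on $\mc X$ and a channel $V$, let $p\times V$ be the joint law, $pV$ the output law, and $H(p,V)$ the conditional entropy of the input given the output.

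\begin{definition}[cost per character]
For $s\in[0,1]$, let
\begin{equation}
J_s(p):=\min_V\{D(V\|W|p)+sH(p,V)\}.
\label{eq:J}
\end{equation}
\end{definition}
The minimum may be restricted to $V\ll W$, so $J$ is continuous in $(s,p)$. For $0<s<1$, the quantity $H(p)-J_s(p)/s$ is the Augustin information of order $1/(1-s)$; see~\cite{augustin}.

We identify a distribution on $\{0,1\}$ with its probability of $1$. We write $d(p\|q)$ for binary divergence and $|x|$ for Hamming weight.

\begin{definition}[Hamming ball of entropy $u$]
Let $B_n(u)$ consist of the $\lfloor e^u\rfloor$ strings of least weight in $\{0,1\}^n$, with ties broken arbitrarily.
\end{definition}

\section{The Optimal Exponent for a General Leak}
\begin{theorem}\label{thm:exp}
For every $W$, $h$ and $g$ as above,
\[
\lim_{n\to\infty}\frac1n\log\frac1{S_n^*}=\Lambda^*(h,g):=\max_{0\le s\le1}\ \max_{\omega}\Big\{\int J_s\,d\omega-sg\Big\},
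\]
where $\omega$ ranges over the probability measures on the simplex of $\mc X$ with $\int H\,d\omega\le h$. The exponent is attained by secrets that are uniform on a product of at most two type classes, padded with $o(n)$ fixed characters.
\end{theorem}
All proofs are in the appendix. This one combines two standard devices: the change of channel of Dueck and K\"orner~\cite{dk}, and conditioning on the past of the input as in~\cite{wz,ww}. The theorem shows that the conclusion of~\cite{budget} survives erasures, even in competition with dependent sources.

\begin{theorem}\label{thm:bec}
Let $W$ be a binary erasure channel with erasure probability $\delta\in(0,1]$. For all $h$ and $g$, a string of $\lfloor nh/\log2\rfloor$ fair bits attains the exponent $\Lambda^*(h,g)$.
\end{theorem}

\section{Probability of Success under Binary Symmetric Leakage}
\label{sec:bsc}
In this section and the next, $W$ is the binary symmetric channel with crossover probability $\delta$, and we fix
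\begin{equation}
0<\delta<\tfrac12,\qquad h=H(\theta)\ \text{ with }\ 0<\theta<\tfrac12,\qquad 0<g<g_0:=H(\theta,W).
\label{eq:regime}
\end{equation}
By Theorem~\ref{thm:exp} and Mrs.\ Gerber's lemma, $\Lambda^*(h,g)=0$ for $g\ge g_0$. Thus~\eqref{eq:regime} covers every positive guesswork budget against which success can be made exponentially unlikely. The letters $c,C$ denote positive constants that depend only on $\delta,h,g$ and may change from line to line.

\begin{lemma}\label{lem:s}
The function $s\mapsto J_s(\theta)-sg$ has a unique maximizer $s_*$ on $[0,1]$. We have $s_*>0$, the maximum equals $\Lambda^*(h,g)>0$, and
\[
\lambda:=\frac{J_{s_*}'(\theta)}{s_*H'(\theta)}\in(0,1),
\]
where primes denote derivatives in $p$.
\end{lemma}
Define
\[
\gamma:=s_*-\frac{1+s_*\lambda}{2},\qquad \Pi_n:=n^{\gamma}e^{-n\Lambda^*(h,g)}.
\]

\begin{theorem}\label{thm:main}
Under~\eqref{eq:regime}, for all sufficiently large $n$,
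\[
c\,\Pi_n\le S_n^*\le S(B_n(nh))\le C\,\Pi_n,
\qquad\text{and}\qquad S(B_n(nh+C))\le S_n^*.
\]
\end{theorem}
The last inequality says that the ball wastes only a bounded number of nats. The user can choose it without knowing the noise level or the adversary's budget. As an example, if $\theta<\delta$ and $g\le\delta H(\theta/\delta)$, then $s_*=1$ and, with $\nu:=\log\frac{1-\delta}{\delta}$,
\[
S_n^*\asymp n^{\nu/(2H'(\theta))}\,e^{-n(h-g-\nu\theta)}.
\]

To see the relation to Harper's theorem, let $N_{A,\rho}(y)$ count the members of $A$ within distance $\rho$ of $y$. The likelihood decreases with distance, so it is a combination of indicators of balls with coefficients $c_\rho>0$. The adversary guesses the $k$ members of $A$ nearest to $y$. Hence
\begin{equation}
|A|\,S(A)=\sum_{\rho=0}^n c_\rho\sum_y\min\{k,N_{A,\rho}(y)\}.
\label{eq:harper}
\end{equation}
For $k=1$ the inner sum is the size of the $\rho$-neighborhood of $A$. Theorem~\ref{thm:main} shows that balls minimize the weighted sum up to a constant when points are counted with multiplicity up to $k$.

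The lower bound avoids polynomial losses by comparing the secret with a full Hamming sphere, through sampling without replacement. If a subset occupies a fraction $e^{-\Delta}$ of its sphere, the comparison loses only a factor $e^{\epsilon\Delta+O(1)}$, whatever the length. A strict single-letter inequality gains a factor $e^{c\Delta}$, which pays for the loss.

\section{Properties of Nearly Optimal Secrets}
The budget constrains only the mean of $\imath(X^n)$. A secret within a constant factor of optimal must also have an exponential lower tail, uniformly in $n$.

\begin{corollary}\label{cor:flat}
Under~\eqref{eq:regime}, for all large $n$, every $P$ on $\{0,1\}^n$ and every $m\ge0$,
\[
\PP[\imath(X^n)\le nh-m]\le Ce^{-cm}\,S(P)/S_n^*.
\]
\end{corollary}

The binary sources compared in~\cite{budget} do not even reach the optimal exponent.

\begin{corollary}\label{cor:iid}
Assume~\eqref{eq:regime} and fix $p\in[\theta,1/2]$. Let $P_n$ be the law of $\lfloor nh/H(p)\rfloor$ i.i.d.\ Bernoulli$(p)$ bits, padded with zeros. Then $\liminf_n\frac1n\log(S(P_n)/S_n^*)>0$.
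\end{corollary}

\section{Numerical Example}
Let $\delta=0.11$, for which $H(\delta)\approx\frac12\log2$. A string of fair bits is then found with probability tending to one as soon as $g/h>1/2$. Table~\ref{tab} lists the threshold $g_0/h$ of the ball for the biases used in~\cite{budget}. For instance, spread the same entropy over twice as many positions ($\theta\approx0.11$) and take $g=0.55h$. The ball is found with exponentially small probability, while the fair bits are found with probability tending to one.

\begin{table}[ht]
\centering
\begin{tabular}{|c|ccccc|}\hline
$\theta$&0.3160&0.2145&0.1461&0.1100&0.0820\\
$g_0/h$&0.51&0.53&0.55&0.57&0.59\\\hline
\end{tabular}
\caption{The guesswork threshold as a fraction of the entropy budget, for $\delta=0.11$.}
\label{tab}
\end{table}

\section{Conclusion}
The best use of an entropy budget depends on how the secret leaks. Under binary erasures, fair bits have the optimal exponent. Under binary symmetric noise, in the regime~\eqref{eq:regime}, they do not, and a Hamming ball is optimal among all distributions up to a constant factor. We have not determined that constant, and we make no claim that it stays bounded near the boundary of~\eqref{eq:regime}. For other channels we have determined only the exponent.

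\appendix[Proofs]

Call $R(x|y)\ge0$ a \emph{sub-kernel} if $\sum_xR(x|y)\le1$ for all $y$. The weights $\min\{1,kR(x|y)\}$ lie in $[0,1]$ and have sum at most $k$. Among such weights, the indicator of the $k$ most likely strings captures the most posterior mass. Hence
\begin{equation}
S(P)\ge\E\min\{1,kR(X^n|Y^n)\}.
\label{eq:list}
\end{equation}
We also note that, with $(X,Y)\sim p\times V$, the objective in~\eqref{eq:J} equals
\begin{equation}
sH(X)-sH(Y)-(1-s)H(Y|X)-\E\log W(Y|X),
\label{eq:convex}
\end{equation}
which is convex in $V$.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:exp}]
The maxima exist by compactness. As there is only one moment constraint, an optimal pair $(s,\omega)$ can be chosen in which $\omega$ has atoms $p',p''$ of masses $\alpha,1-\alpha$. Draw two independent blocks of lengths $\alpha n+o(n)$ and $(1-\alpha)n+o(n)$ uniformly from type classes whose types tend to $p'$ and $p''$. Shortening the blocks by $o(n)$ characters makes the entropy at most $nh$. Given $Y^n$ and the two joint types, the secret is uniform on a set of some size $N$. Success then has conditional probability at most $\min\{1,k/N\}\le(k/N)^s$. Summing over the polynomially many joint types gives $S\le\exp\{-n(\int J_s\,d\omega-sg)+o(n)\}$.

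Conversely, if $H(P)\le nh$, then $F=\{\imath\le nh+1\}$ has probability at least $1/(nh+1)$. Apply Lemma~\ref{lem:converse} with $\epsilon\to0$ slowly. Every weak limit $\omega$ of the empirical measures of $p_1,\dots,p_n$ satisfies $\int H\,d\omega\le h$, and~\eqref{eq:conv} gives the matching bound on the exponent.
\end{IEEEproof}

\begin{lemma}\label{lem:converse}
Fix $\epsilon>0$ and let $n$ be large. For every $P$ and every $F$ with $P(F)\ge n^{-2}$, there is an $x\in F$ whose predictions $p_i:=\PP[X_i=\cdot\,|X^{i-1}=x^{i-1}]$ have the following properties. Their average is within $\epsilon$ of the type of $x$, we have $|\sum_iH(p_i)-\imath(x)|\le\epsilon n$, and
\begin{equation}
-\log S(P)\le\max_{0\le s\le1}\Big\{\sum_iJ_s(p_i)-sng\Big\}+\epsilon n.
\label{eq:conv}
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $\eta>0$ be small. Partition the simplex into finitely many cells $u$, with representatives $\hat p_u$, on which $D(V\|W|\cdot)$ and $H(\cdot,V)$ vary by at most $\eta$ for all $V\ll W$. On some $F'\subseteq F$ of probability $n^{-O(1)}$, the number $n_u$ of predictions in each cell is constant. For channels $V_u\ll W$, put $\bar D=\sum n_uD(V_u\|W|\hat p_u)$ and $\bar H=\sum n_uH(\hat p_u,V_u)$. By~\eqref{eq:convex} and the minimax theorem, we can choose them so that
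\[
\bar D+(\bar H-ng)_+=\max_s\Big\{\sum_un_uJ_s(\hat p_u)-sng\Big\}.
\]
Let $Q$ be the law under which $X^n\sim P$ and $Y_i\sim V_{u_i}(\cdot|X_i)$, where $u_i$ is the cell of $p_i$. Define
\[
R(x|y)=\prod_i\frac{p_i(x_i)V_{u_i}(y_i|x_i)}{(p_iV_{u_i})(y_i)},
\]
with value zero if a factor is undefined. Summing over $x_n,\dots,x_1$ in turn shows that $R$ is a sub-kernel.

Under $Q$, the increments of the letter counts, of $\imath(X^n)$, of $\log(dQ/d\PP)$ and of $-\log R$ have conditional means $p_i$, $H(p_i)$, $D(V_{u_i}\|W|p_i)$ and $H(p_i,V_{u_i})$. For each such increment $\xi$, the conditional mean of $e^{|\xi|/2}$ is uniformly bounded. So, outside an event of exponentially small probability, all four sums are within $\eta n$ of the sums of their conditional means. This holds jointly with $X^n\in F'$ on an event of $Q$-probability $n^{-O(1)}$. Restricting~\eqref{eq:list} to that event gives
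\[
S(P)\ge n^{-O(1)}\exp\{-\bar D-(\bar H-ng)_+-4\eta n\}.
\]
Since $J_s$ varies by at most $2\eta$ on a cell, any $x$ occurring in the event will do.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:bec}]
Put $L=\log2$ and $f(z)=-\log(1-\delta+\delta e^{-sz})$. Conditioning on the erasures shows that $m$ fair bits have $S\le k^se^{-mf(L)}$. By Theorem~\ref{thm:exp}, it suffices to prove $J_s(p)\le f(L)H(p)/L$.

Let $Z=-\log p(X)$ with $X\sim p$. A channel $V$ that erases $x$ with probability $v_x$ has $H(p,V)\le\E[v_XZ]$. Since $\min_v\{d(v\|\delta)+svz\}=f(z)$, we get $J_s(p)\le\E f(Z)$. If $s=0$ or $\delta=1$, then $f$ is linear and we are done. Otherwise the functions
\[
r_1(z)=zf(L)/L-f(z),\qquad r_0(z)=e^{-z}-1+z/(2L)
\]
are strictly convex and vanish at $0$ and $L$. Choose $\alpha>0$ so that $r=r_1-\alpha r_0$ has $r'(L)=0$. The logarithmic derivative of $-f''$ exceeds $-1$, so $e^zr''(z)$ is strictly increasing. By Rolle's theorem it vanishes at some $z_0\in(0,L)$. On $[z_0,\infty)$ the function $r$ is convex with a double zero, hence nonnegative. On $[0,z_0]$ it is concave with nonnegative end values. Thus $r\ge0$, and
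\[
\E r_1(Z)\ge\alpha\E r_0(Z)=\alpha\big[H(p)/(2L)-2p(1-p)\big]\ge0
\]
by the standard bound $H(p)\ge4p(1-p)\log2$.
\end{IEEEproof}

For the rest of the appendix, we assume~\eqref{eq:regime}.

\begin{IEEEproof}[Proof of Lemma~\ref{lem:s}]
We use Lemma~\ref{lem:mgl} and its notation. For $s>0$, put $\lambda_s=1-\mu_s(\theta)\ge0$. The derivative of $s\lambda_sH(p)-J_s(p)$ is $s(\mu_s(p)-\mu_s(\theta))H'(p)$. Therefore
\begin{equation}
J_s(p)\le J_s(\theta)+s\lambda_s(H(p)-h)-\kappa_s(p-\theta)^2,\qquad 0\le p\le\tfrac12,
\label{eq:tangent}
\end{equation}
with $\kappa_s\ge0$. If $s<1$ or $\theta<\delta$, then $\lambda_s\in(0,1)$ and we may take $\kappa_s>0$. As $J_s(p)=J_s(1-p)$ and $J_0=0$, it follows that $\Lambda^*=\max_s\{J_s(\theta)-sg\}$.

The function $s\mapsto J_s(\theta)$ is a minimum of affine functions with a unique minimizer, so it is concave with derivative $H(\theta,V_{s,\theta})$. Here $V_{0,\theta}=W$. It is strictly concave because the minimizers for different $s<1$ have different cross-ratios $e^{2b}$. Its derivative at $0$ is $g_0>g$, so $s_*>0$ and $\Lambda^*>0$. Moreover,
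\begin{equation}
H(\theta,V_{s_*,\theta})=g\ \text{ if }s_*<1,\qquad H(\theta,V_{s_*,\theta})\ge g\ \text{ if }s_*=1.
\label{eq:kkt}
\end{equation}
In the second case $V_{1,\theta}$ is not the identity, so $\theta<\delta$. In both cases $\lambda=\lambda_{s_*}\in(0,1)$ and $\kappa_{s_*}>0$.
\end{IEEEproof}

After a change of crossover probability, the monotonicity in the next lemma is a concavity theorem of Yu~\cite[Theorem 3]{yuconv}. We give a direct proof because we need a strictly positive derivative.

\begin{lemma}\label{lem:mgl}
Let $0<s\le1$, $0<p<1/2$ and $I_s(p):=H(p)-J_s(p)/s$. The minimizer $V_{s,p}$ in~\eqref{eq:J} is unique, and $\mu_s(p):=I_s'(p)/H'(p)\in(0,1]$ is nondecreasing in $p$. If $s<1$ or $p<\delta$, then $\mu_s(p)<1$, $\mu_s'(p)>0$, and
\begin{equation}
I_s(p)=(1-p)D_0+pD_1,\qquad I_s'(p)=D_1-D_0.
\label{eq:aug}
\end{equation}
Here $D_x$ is the R\'enyi divergence of order $\beta=1/(1-s)$ of $W(\cdot|x)$ from $q=pV_{s,p}$.
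\end{lemma}
\begin{IEEEproof}
Let $s<1$. Then~\eqref{eq:convex} is strictly convex in $V$, and it is stationary when $V(y|x)\propto W(y|x)^\beta q(y)^{1-\beta}$ with $q=pV$. The normalizing constant of row $x$ is $e^{(\beta-1)D_x}$. Substitution and the envelope theorem give~\eqref{eq:aug}.

To solve for $V$, put $b=\beta\nu$. Let $V$ have log-odds $t-b$ and $t+b$ for output $1$, given inputs $0$ and $1$ respectively. Stationarity means $t=(\beta-1)\log\frac{1-q}q$. Define
\[
\phi(t)=\log\frac{1+e^{b+t}}{e^b+e^t},\qquad\text{so that}\qquad\phi'(t)=\frac{\sinh b}{\cosh b+\cosh t}.
\]
Computing $pV$ gives $\log\frac{1-q}q=\phi(H'(p)+\phi(t))-t$. Thus stationarity is equivalent to
\[
H'(p)=\psi(t):=\phi^{-1}(t/s)-\phi(t).
\]
On $[0,\infty)$ the function $\phi$ is strictly concave, with $\phi(0)=0$, $0<\phi'<1$ and $\phi(\infty)=b$. Hence $\psi$ is strictly convex, has $\psi'>1/s-1=1/(\beta-1)$, and maps $[0,sb)$ onto $[0,\infty)$. This determines $t$ as a smooth function of $p$ with negative derivative. Since $D_1-D_0=\phi(t)/(\beta-1)$,
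\[
\mu_s(p)=\frac{\phi(t)}{(\beta-1)\psi(t)}\in(0,1).
\]
Its derivative in $t$ is negative, because $\phi'/\phi<1/t<\psi'/\psi$.

For $s=1$, the objective is $H(p)-H(q)+\nu\PP[X\ne Y]-\log(1-\delta)$. We have $\PP[X\neq Y]\ge|q-p|$, with equality only if all flips go in one direction. The unique optimum is $q=\max\{p,\delta\}$, with $V(1|1)=1$ and $V(1|0)=(\delta-p)_+/(1-p)$. So $I_1(p)=\nu p$ for $p\le\delta$, and $I_1(p)=H(p)+\log(1-\delta)$ otherwise. Thus $\mu_1(p)=\min\{1,\nu/H'(p)\}$. For $p<\delta$ we have $D_0=0$ and $D_1=\nu$.
\end{IEEEproof}

From now on, write
\[
s=s_*,\quad \mu=1-\lambda,\quad \zeta=1/s-1,\quad V_0=V_{s,\theta},\quad \sigma_0=\theta\times V_0,
\]
and define a function of the joint law by
\[
\Gamma(p\times V):=\tfrac1sD(V\|W|p)+H(p,V)-\lambda H(p).
\]
Among laws with the same support as $\sigma_0$, this function is smooth and stationary at $\sigma_0$. Indeed, $V_0$ is a minimizer, and the derivative in $p$ vanishes by the definition of $\lambda$. By~\eqref{eq:convex}, $\Gamma$ is $\mu H(X)-H(Y)-\zeta H(Y|X)$ plus a linear term. Subtracting its tangent at $\sigma_0$, which is constant, gives for $V\ll V_0$
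\begin{equation}
\Gamma(p\times V)-\Gamma(\sigma_0)=d(pV\|\theta V_0)+\zeta D(V\|V_0|p)-\mu\,d(p\|\theta).
\label{eq:bregman}
\end{equation}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Let $P$ be arbitrary. For an integer $m\ge0$, let $A_m=\{x:m\le nh+1-\imath(x)<m+1\}$. Then $|A_m|\le e^{nh+1-m}$, and the probabilities in $A_m$ differ by a factor of at most $e$. If $A_m$ is nonempty, the adversary can use the best strategy for the uniform law on $A_m$, so $S(P)\ge e^{-1}P(A_m)S(A_m)$. Lemma~\ref{lem:flat} now gives
\begin{equation}
P(A_m)\le Ce^{-cm}S(P)/\Pi_n.
\label{eq:levels}
\end{equation}
If $H(P)\le nh$, then
\[
1\le\E(nh+1-\imath(X^n))_+\le\sum_{m\ge0}(m+1)P(A_m)\le CS(P)/\Pi_n.
\]
This is the lower bound. The other claims follow from Lemma~\ref{lem:ball}, with $j=0$ and with $j$ a large constant.
\end{IEEEproof}

The next lemma follows the usual route to refined strong converses~\cite{ppv,cn}.

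\begin{lemma}\label{lem:ball}
For large $n$ and $0\le j\le\sqrt n$, we have $S(B_n(nh+j))\le Ce^{-s\lambda j}\Pi_n$.
\end{lemma}
\begin{IEEEproof}
Let $A=B_n(nh+j)$. By Stirling's formula, every $x\in A$ has $H'(\theta)(|x|-n\theta)\le j+\frac12\log n+C$. Using~\eqref{eq:aug} at $p=\theta$, we obtain
\[
\sum_iD_{x_i}\le z_0:=nI_s(\theta)+\mu\big(j+\tfrac12\log n\big)+C.
\]
Let $q=\theta V_0$ and $Z=\sum_i\log\big(W(Y_i|X_i)/q(Y_i)\big)$. At most $k$ strings are guessed for each output, so for every real $z$,
\[
S(A)\le ke^z/|A|+\PP[Z>z].
\]
If $s=1$, then $Z\le z_0$ and we take $z=z_0$. If $s<1$, condition on $X^n=x$ and change the channel to $V_0$:
\[
\PP[Z>z|x]\le e^{(\beta-1)z_0}\,\E_{V_0}\big[e^{-(\beta-1)Z};Z>z\big]\le Cn^{-1/2}e^{(\beta-1)(z_0-z)}.
\]
For the last step, note that $q\ne\delta$, since otherwise $q=V_0(1|0)<V_0(1|1)$ would contradict $q=\theta V_0$. The positions with $x_i=0$ therefore give $Z$ a variance of order $n$. By the Berry--Esseen theorem, $Z$ falls in any unit interval with probability at most $C/\sqrt n$. Now choose $z$ to equalize the two bounds. In both cases,
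\[
S(A)\le Cn^{-(1-s)/2}\big(ke^{z_0}/|A|\big)^s\le Ce^{-s\lambda j}\Pi_n,
\]
because $s(h-I_s(\theta)-g)=\Lambda^*$ and $(s\mu+s-1)/2=\gamma$.
\end{IEEEproof}

It remains to prove the lower bound for uniform laws. A set is \emph{shifted} if it is closed under exchanging a $1$ with an earlier $0$. It is \emph{compressed} if it is also closed under replacing a $1$ by a $0$. A \emph{slice} of a set consists of its members of one weight. The \emph{deficiency} of a nonempty family $F$ of strings of length $m$ and weight $w$ is
\[
\df(F):=\log\Big[\tbinom mw\big/|F|\Big].
\]
We regard a joint type $T$ as a distribution on $\{0,1\}^2$. For a string $y$ of the appropriate weight, $N_T$ is the number of $x$ such that $(x,y)$ has type $T$.

\begin{lemma}\label{lem:flat}
For large $n$, every nonempty $A\subseteq\{0,1\}^n$ with $j:=nh+1-\log|A|\ge0$ satisfies $S(A)\ge ce^{cj}\Pi_n$.
\end{lemma}
\begin{IEEEproof}
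By Lemma~\ref{lem:compress}, we may assume that $A$ is compressed. We will choose first $\epsilon$ and then $\eta_1$ small; the constants $C$ below depend on neither. Apply Lemma~\ref{lem:stable} with $\eta_1$. Its first alternative implies the claim, since $j\le n+1$. So assume that $j\le\eta_1n+1$ and that half of $A$ has weight within $\eta_1n$ of $n\theta$.

\emph{Step 1: choice of a slice.} In this range of weights, $z_w:=\log(\binom nw/|A|)$ increases by at least $c$ at each step, so $\sum_w(1+|z_w|)^{-2}\le C$. Hence some slice $F$, of weight $w$ in the range, has $|F|\ge c|A|(1+|z_w|)^{-2}$. Put $\Delta=\df(F)$ and $r=\log(|A|/|F|)$. Since $z_w=\Delta-r$ and $|z_w|\le C\eta_1n$, we get
\[
r\le C\log(2+\Delta),\qquad\Delta\le C\eta_1n.
\]
Let $K=\Delta+K_1$, where $K_1$ depends only on $\epsilon$, exceeds the constant $K_0$ of Lemma~\ref{lem:slice}, and is so large that $r\le\epsilon K$. For small $\eta_1$, that lemma applies and supplies $a_*,\ell_*\in[0,CK]$. Put $\rho=\sqrt n+K+j\le C\eta_1n$. Stirling's formula gives $|w-n\theta|\le C\rho$.

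\emph{Step 2: choice of joint types.} Let $\xi_T=\log(k/N_T)+\Delta+a_*-\ell_*$. We find at least $\sqrt n$ types $T$ with input weight $w$, distinct output weights $w'$ and the same support as $\sigma_0$, such that
\begin{equation}
\|T-\sigma_0\|\le C\rho/n,\qquad\min\{1,e^{\xi_T}\}\ge ce^{s\xi_T}.
\label{eq:types}
\end{equation}
If $m$ is the number of pairs $(x_i,y_i)=(1,0)$, then $N_T=\binom{w'}{w-m}\binom{n-w'}m$.

Suppose $s<1$, and take any $w'$ within $\sqrt n$ of $n\,\theta V_0$. At $m=\lfloor n\sigma_0(1,0)\rfloor$ we have $|\xi_T|\le C\rho$, by~\eqref{eq:kkt}. Near $\sigma_0$, raising $m$ by one multiplies $N_T$ by a factor close to the cross-ratio $e^{2b}>1$. Changing $m$ by at most $C\rho$ therefore achieves $|\xi_T|\le C$.

Suppose $s=1$, and take $m=0$. At $w'=\lfloor n\delta\rfloor$ we have $\xi_T\le C\rho$, by~\eqref{eq:kkt}. Raising $w'$ by one multiplies $N_T$ by a factor close to $\delta/(\delta-\theta)>1$. After at most $C\rho$ steps we reach $\lceil\sqrt n\rceil$ consecutive values with $\xi_T\le0$. This proves~\eqref{eq:types}.

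\emph{Step 3: summation.} For small $\eta_1$, Lemma~\ref{lem:slice} applies to all these types. The sum of the sub-kernels $R_T$ is a sub-kernel, because the output weights are distinct. By~\eqref{eq:list}, \eqref{eq:slice} and~\eqref{eq:types},
\[
S(F)\ge c\epsilon^3e^{-C\epsilon K}\,e^{s(\Delta-\ell_*-\zeta a_*)}\sum_T\PP[T]\,(k/N_T)^s.
\]
By~\eqref{eq:gain},
\[
\Delta-\ell_*-\zeta a_*\ge\lambda\Delta+(\kappa-C\epsilon)K-K_1,\qquad\text{and}\qquad\Delta\ge z_w=\log\tbinom nw-nh-1+j.
\]
In Stirling's formula, $\PP[T]$ and $N_T$ each carry the factor $n^{-1}$ if $s<1$, and $n^{-1/2}$ if $s=1$. In both cases,
\[
\PP[T]\,N_T^{-s}\tbinom nw^{s\lambda}\ge c\,n^{\gamma-1/2}e^{-ns\Gamma(T)}.
\]
Stationarity of $\Gamma$ gives $n|\Gamma(T)-\Gamma(\sigma_0)|\le C\rho^2/n\le C+C\eta_1(K+j)$. Also $s(\Gamma(\sigma_0)+\lambda h-g)=\Lambda^*$. Summing over the types, and using $S(A)\ge e^{-r}S(F)$, we obtain
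\[
S(A)\ge c\epsilon^3e^{-K_1}\,\Pi_n\exp\{(s\lambda-C\eta_1)j+(s\kappa-C\epsilon-C\eta_1)K\}.
\]
Choose $\epsilon$ and then $\eta_1$ so that both coefficients are positive.
\end{IEEEproof}

The following reduction is an instance of the classical shifting technique~\cite{frankl}.

\begin{lemma}\label{lem:compress}
For every nonempty $A$ there is a compressed $A^*$ with $|A^*|=|A|$ and $S(A^*)\le S(A)$.
\end{lemma}
\begin{IEEEproof}
Let $\varsigma$ flip coordinate $i$, with $\mc H=\{x_i=0\}$, or exchange coordinates $i<i'$, with $\mc H=\{x_i=1,x_{i'}=0\}$. Form $A'$ by replacing each $x\in A\cap\varsigma\mc H$ with $\varsigma x$ whenever $\varsigma x\notin A$. For $x,y\in\mc H$, the point $x$ is closer to $y$ than $\varsigma x$ is. Moreover $(\varsigma A)'=A'$. So for $y\in\mc H$,
\[
N_{A',\rho}(y)\ge\max\{N_{A,\rho}(y),N_{A,\rho}(\varsigma y)\}.
\]
The sum of the counts at $y$ and $\varsigma y$ is unchanged, as is the count at a fixed point of $\varsigma$. Since $\min\{k,\cdot\}$ is concave, \eqref{eq:harper} gives $S(A')\le S(A)$. Each operation that changes the set decreases $\sum_{x\in A}\sum_iix_i$, so repetition ends at a compressed set.
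\end{IEEEproof}

If $X^n$ is uniform on a compressed set, each bit has conditional probability at most $1/2$ of being $1$, given any other bits.

\begin{lemma}\label{lem:stable}
For every $\eta>0$ there is a $c_\eta>0$ such that, for large $n$, every nonempty compressed $A$ with $\log|A|\le nh+1$ satisfies one of two alternatives. Either $S(A)\ge e^{-n(\Lambda^*-c_\eta)}$, or $\log|A|\ge n(h-\eta)$ and at least half of $A$ has weight within $\eta n$ of $n\theta$.
\end{lemma}
\begin{IEEEproof}
Otherwise there is a sequence of sets violating the second alternative with $\liminf-\frac1n\log S(A)\ge\Lambda^*$. Apply Lemma~\ref{lem:converse} with $\epsilon\to0$ slowly. Take $F=A$ if $A$ is too small, and otherwise let $F$ consist of the members with deviating weight. A weak limit $\omega$ of the empirical measures of the predictions is supported on $[0,1/2]$, has $\int H\,d\omega\le h$, and is not the point mass at $\theta$. It also satisfies $\int J_{s'}\,d\omega-s'g\ge\Lambda^*$ for some $s'$. But~\eqref{eq:tangent} gives $\int J_{s'}\,d\omega\le J_{s'}(\theta)$, with strict inequality if $s'=s_*$. This contradicts Lemma~\ref{lem:s}.
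\end{IEEEproof}

The next lemma is the main step. It is essential that $a_*$ and $\ell_*$ do not depend on $T$, and that no factor in the bound depends on $n$.

\begin{lemma}\label{lem:slice}
Let $\kappa$ be as in Lemma~\ref{lem:local}. For every $\epsilon\in(0,1)$ there are $\eta>0$ and $K_0\ge1$ with the following property. Let $X^n$ be uniform on a nonempty slice $F$, of weight $w$, of a compressed set $A$. Suppose that
\[
K_0\le K\le\eta n,\qquad\Delta:=\df(F)\le K,\qquad r:=\log(|A|/|F|)\le\epsilon K.
\]
Then there are $a_*,\ell_*\in[0,CK]$ with
\begin{equation}
\ell_*+\zeta a_*\le(\mu-\kappa+C\epsilon)K
\label{eq:gain}
\end{equation}
such that every joint type $T$ with input weight $w$ and $\|T-\sigma_0\|\le\eta$ admits a sub-kernel $R_T$, supported on pairs of type $T$, for which
\begin{equation}
\PP\big[\log(N_TR_T(X^n|Y^n))\ge\Delta+a_*-\ell_*-C\epsilon K\,\big|\,T\big]\ge c\epsilon^3e^{-a_*-C\epsilon K}.
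\label{eq:slice}
\end{equation}
The constants $c,C$ do not depend on $\epsilon$.
\end{lemma}
\begin{IEEEproof}
We use the notation of Lemma~\ref{lem:local}. Let $M=\lceil\chi K\rceil$, where $\chi$ will be large in terms of $\epsilon$. Take the interval of $M$ positions given by Lemma~\ref{lem:reserve}, and reorder the positions so that it comes last. Put $n'=n-M$. All sums below run over $i\le n'$.

\emph{Step 1: quantities determined by the secret.} Let $p_i=\PP[X_i=1|X^{i-1}]$. Let $\pi_i$ be the fraction of ones among $X_i,\dots,X_n$, which is a function of $X^{i-1}$. Factoring the likelihood ratio between $F$ and the full sphere gives, for every outcome,
\[
\Delta=\Delta_1+\Delta_2,\qquad\Delta_1:=\sum\log\frac{p_i(X_i)}{\pi_i(X_i)},
\]
where $\Delta_2\ge0$ is the deficiency of the section on the last $M$ positions. In particular, $\E\sum d(p_i\|\pi_i)\le\Delta$.

The predictions of the uniform law on $A$ are at most $1/2$, and the uniform law on $F$ has divergence $r$ from that law. The chain rule and Pinsker's inequality give $2\,\E\sum(p_i-\frac12)_+^2\le r$. Therefore
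\[
\mc E:=\sum\big[d(p_i\|\pi_i)+C_1(p_i-\tfrac12)_+^2\big]\quad\text{satisfies}\quad\E\mc E\le(1+C\epsilon)K.
\]
By Markov's inequality, after enlarging $C$, the event $\mc E\le(1+C\epsilon)K$ has probability at least $\epsilon/2$.

Let $\bar\Sigma_a$ and $\bar\Sigma_\ell$ be the sums of $a(p_i,\pi_i,V_0)$ and $\ell(p_i,\pi_i,V_0)$ over those $i\le n'$ with $(\pi_i,V_0)\in\mc N$. By Lemma~\ref{lem:local}, both lie in $[0,C\mc E]$, and $\bar\Sigma_\ell+\zeta\bar\Sigma_a\le(\mu-\kappa)\mc E$. Divide $[0,CK]^2$ into $O(\epsilon^{-2})$ squares of side $\epsilon K$. There is an event $\mc B$, of probability at least $c\epsilon^3$, on which $\mc E\le(1+C\epsilon)K$ and $(\bar\Sigma_a,\bar\Sigma_\ell)$ lies in a single square. Let $(a_*,\ell_*)$ be a value taken by this pair on $\mc B$. Then~\eqref{eq:gain} holds. None of this involves $T$.

\emph{Step 2: a tilted urn.} Fill an urn with $n$ pairs in the proportions $T$, and remove $(X_i,Y_i)$ at time $i$. Its composition just before time $i$ has the form $\sigma_i=\pi_i\times V_i$, so that $\sigma_1=T$. An empty row of $V_i$ is defined arbitrarily and is never used. Define a law $Q$ by drawing successively
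\[
X_i\sim p_i,\qquad Y_i\sim\widetilde V_i(\cdot|X_i),
\]
where $\widetilde V_i=V_i^{\,t(p_i-\pi_i)}$ for $i\le n'$ and $\widetilde V_i=V_i$ afterwards. Under $Q$ the secret is still uniform on $F$. Without the tilts, $Q$ would be $\PP[\,\cdot\,|T]$. Put
\[
\Sigma_a=\sum\log\frac{\widetilde V_i(Y_i|X_i)}{V_i(Y_i|X_i)},\qquad
\Sigma_\ell=\sum\log\frac{(p_i\widetilde V_i)(Y_i)}{(\pi_iV_i)(Y_i)}.
\]
Then $e^{\Sigma_a}$ is the density of $Q$ with respect to $\PP[\,\cdot\,|T]$. For $x\in F$ and $(x,y)$ of type $T$, define
\[
R_T(x|y)=\prod_{i\le n'}\frac{p_i(x_i)\widetilde V_i(y_i|x_i)}{(p_i\widetilde V_i)(y_i)}\ \prod_{i>n'}\frac{\pi_i(x_i)V_i(y_i|x_i)}{(\pi_iV_i)(y_i)},
\]
and set $R_T=0$ elsewhere. Each factor is a probability for $x_i$ given $(x^{i-1},y^i)$, so $R_T$ is a sub-kernel. The second product, if extended over all $i$, would equal $1/N_T$. Hence
\begin{equation}
\log(N_TR_T)=\Delta-\Delta_2+\Sigma_a-\Sigma_\ell.
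\label{eq:identity}
\end{equation}

\emph{Step 3: three exceptional events.} We make each of them have $Q$-probability at most one sixth of the lower bound $c\epsilon^3$ for $\mc B$.

First, Lemma~\ref{lem:local} gives an $\eta_0>0$ such that $\|\pi\times V-\sigma_0\|\le2\eta_0$ implies that $(\pi,V)$ and $(\pi,V_0)$ lie in $\mc N$, and that replacing $V$ by $V_0$ changes $a$ and $\ell$ by at most $\epsilon\,d(p\|\pi)$. We have
\[
\sigma_{i+1}-\sigma_i=\frac{\sigma_i-\mathbf 1_{(X_i,Y_i)}}{n-i}.
\]
This increment has norm at most $C/(n-i)$, and its conditional mean has norm at most $C|p_i-\pi_i|/(n-i)$. Also $\sum(n-i)^{-2}\le2/M$. Doob's inequality for the martingale part and the Cauchy--Schwarz inequality for the drift give
\[
\E_Q\max_{i\le n'}\|\sigma_i-T\|^2\le C(1+\E\mc E)/M\le C/\chi.
\]
The first exceptional event is that some $\|\sigma_i-T\|$ with $i\le n'$ exceeds $\eta_0$. We choose $\chi$ large enough, and require $\eta\le\eta_0$.

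Second, when $(\pi_i,V_i)\in\mc N$, the increments of $\Sigma_a$ and $\Sigma_\ell$ have conditional means $a(p_i,\pi_i,V_i)$ and $\ell(p_i,\pi_i,V_i)$. Their conditional second moments are at most $C(p_i-\pi_i)^2$. For $\Sigma_a$ this follows from $|\log(V^t/V)|\le|t|$. For $\Sigma_\ell$ it follows from $z\log^2z\le(z-1)^2$, because $\pi_iV_i$ is bounded away from $0$ and $1$. The two martingales formed by the centered increments at such times thus have variance at most $CK$. The second exceptional event is that one of them ends with absolute value above $\epsilon K$. Its probability is at most $C/(\epsilon^2K)$, and we choose $K_0$ large enough.

The third exceptional event is $\Delta_2>\epsilon K$. By Lemma~\ref{lem:reserve}, its probability is at most $C\chi^{3/2}\eta^{1/2}/\epsilon$. We choose $\eta$ small enough, which also ensures $M<n$.

With $Q$-probability at least $c\epsilon^3/2$, the event $\mc B$ occurs and no exceptional event does. Then $\Delta_2\le\epsilon K$, $|\Sigma_a-a_*|\le C\epsilon K$ and $|\Sigma_\ell-\ell_*|\le C\epsilon K$. Using~\eqref{eq:identity} and changing measure back to $\PP[\,\cdot\,|T]$ proves~\eqref{eq:slice}.
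\end{IEEEproof}

\begin{lemma}\label{lem:local}
For a binary channel $V$, let $V^t(y|x)\propto V(y|x)e^{ty}$. There are a continuous function $t:[-1,1]\to\mathbb R$ with $|t(z)|\le C|z|$, constants $\kappa\in(0,\mu)$ and $C_1$, and a compact product neighborhood $\mc N$ of $(\theta,V_0)$ with the following properties. On $\mc N$, both $\pi$ and $\pi V$ are bounded away from $0$ and $1$. With
\[
a(p,\pi,V):=D(V^{t(p-\pi)}\|V|p),\qquad\ell(p,\pi,V):=d(pV^{t(p-\pi)}\|\pi V),
\]
the ratios $a/d(p\|\pi)$ and $\ell/d(p\|\pi)$ extend continuously to $[0,1]\times\mc N$, and on that set
\[
\ell+\zeta a\le(\mu-\kappa)\big[d(p\|\pi)+C_1(p-\tfrac12)_+^2\big].
\]
\end{lemma}
\begin{IEEEproof}
The proof of Lemma~\ref{lem:mgl} shows that $V_{s,p}=V_0^{t}$, where $t$ is smooth in $p$ near $\theta$ and vanishes at $\theta$. For $s<1$, this $t$ extends continuously to $p\in[0,1/2]$. For $s=1$ it is $\log[(\delta-p)_+/(\delta-\theta)]$, where $V_0^{-\infty}$ means the identity channel. By~\eqref{eq:tangent} and~\eqref{eq:bregman},
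\begin{equation}
d(pV_0^t\|\theta V_0)+\zeta D(V_0^t\|V_0|p)\le\mu\,d(p\|\theta)-c(p-\theta)^2,\qquad0\le p\le\tfrac12.
\label{eq:strict}
\end{equation}
For $s=1$, truncate $t$ from below at a large negative constant. This changes the left side by a uniformly small amount, and only for $p$ bounded away from $\theta$. So~\eqref{eq:strict} persists with a smaller $c$. Regard $t$ as a function of $p-\theta$, and extend it by constants to $[-1,1]$.

For small $\mc N$, the functions $a$, $\ell$ and $d(p\|\pi)$ are continuous. Near $p=\pi$ they are smooth, even if $V$ has a zero entry. At $p=\pi$ they vanish together with their first derivatives in $p$, while the second derivative of $d$ is positive. This proves continuity of the ratios. By~\eqref{eq:strict}, $(\ell+\zeta a)/d<\mu$ on $[0,1/2]\times\{(\theta,V_0)\}$. After shrinking $\mc N$, compactness bounds this ratio by some $\mu-\kappa>0$ on $[0,1/2+c]\times\mc N$. For larger $p$, the left side of the claimed inequality is bounded, so a large $C_1$ suffices.
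\end{IEEEproof}

\begin{lemma}\label{lem:reserve}
Let $X^n$ be uniform on a shifted family $F$ of constant weight, and let $1\le M\le n$. For an interval of $M$ positions, the \emph{section} is the family of strings on the interval that complete the other bits of $X^n$ to a member of $F$. For some interval, the expected deficiency of the section is at most $3\sqrt{M^3/n}$.
\end{lemma}
\begin{IEEEproof}
The uniform law on a shifted constant-weight family $F'$ of length $m$ has marginals $e_1\ge\dots\ge e_m$. Put $\Phi(F')=\sum_{i<i'}(e_i-e_{i'})$. We claim that, for every $z>0$,
\begin{equation}
\df(F')\le z+2\Phi(F')/z.
\label{eq:phi}
\end{equation}
This is clear if $m\le\max\{z,1\}$. Otherwise, let $\pi$ be the average of the marginals. Reveal the first bit if $\pi\ge1/2$, and the last bit if $\pi<1/2$. Its marginal $p$ satisfies $p\ge\pi\ge1/2$ or $p\le\pi<1/2$, and in both cases $d(p\|\pi)\le2|p-\pi|$. The remaining family $F''$ is shifted, and
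\[
\df(F')=d(p\|\pi)+\E\df(F''),\qquad\Phi(F')=m|p-\pi|+\E\Phi(F'').
\]
Since $m>z$, induction on $m$ proves~\eqref{eq:phi}.

Among $\lfloor n/M\rfloor$ disjoint intervals, choose one across which the marginals of $F$ drop by at most $2M/n$. Its sections are shifted, and their expected $\Phi$ is at most $M^3/n$. Apply~\eqref{eq:phi} with $z=\sqrt{M^3/n}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:flat}]
Sum~\eqref{eq:levels} over the indices at least $m$, and use $S_n^*\le C\Pi_n$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:iid}]
If $p<1/2$, the information of one bit has positive variance. By Cram\'er's theorem, $\PP[\imath(X^n)\le nh-\epsilon n]\ge e^{-C_p\epsilon^2n}$ for small fixed $\epsilon$ and large $n$. Corollary~\ref{cor:flat} gives $S(P_n)/S_n^*\ge c\,e^{(c\epsilon-C_p\epsilon^2)n}$, which suffices.

If $p=1/2$, the secret is uniform on a compressed set whose weight concentrates at $nh/(2\log2)$. Strict concavity of $H$ gives $h/(2\log2)>\theta$. So for small $\eta$ the first alternative of Lemma~\ref{lem:stable} holds.
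\end{IEEEproof}

\end{document}
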